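# The sample complexity of variable screening with sparse-input neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Simon (2020) proved that a norm-constrained ReLU network fitted by least squares omits fewer than $m$ relevant covariates once the sample size is of order $\gamma^{-2}\log d$. Here $d$ is the number of covariates and $\gamma$ is the excess risk caused by omitting $m$ relevant ones. Their lower bound is of order $\gamma^{-1}$. We show that in high dimensions the optimal sample size is
$$m^{3/5}\gamma^{-7/5}\log d+\gamma^{-2}\log(1/\gamma).$$
This holds up to constants for one hidden layer, and up to an arbitrarily small power of $m\gamma$ in the first term for every fixed depth. The upper bound allows an arbitrary, unknown covariate distribution and controls false positives as well as false negatives. It is attained by pruning an ensemble of sparse-input networks. The lower bound holds even for independent covariates.

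## 1 Introduction

Neural networks with sparse inputs are used both to predict a response and to identify the covariates on which it depends. The second task is delicate when covariates are numerous and dependent. A relevant variable may be nearly replaceable by others, or it may act only through a high-order interaction.

Feng and Simon (2020) captured the difficulty by one number, the smallest excess risk $\gamma$ of a predictor that ignores $m$ relevant covariates. They considered networks with $L$ layers, supremum norm at most $B_0$ and total path variation at most $B_1$, under Gaussian noise of variance $\sigma^2$. By their Theorem 1, the empirical risk minimizer is unlikely to have $m$ false negatives when
$$n\gtrsim \frac{(\sigma+B_0)^2B_1^2\,L^2(L+\log d)}{\gamma^2}.\tag{1}$$
They left open the polynomial gap between (1) and their lower bound, as well as the control of false positives.

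We address both questions. The table shows the case $m=1$, with $\sigma,B_0,B_1,L$ fixed.

| Result | Sample size | Guarantee |
|---|---|---|
| Feng and Simon, sufficient | $\gamma^{-2}\log d$ | no false negatives |
| Theorem 1, sufficient | $\gamma^{-7/5-\varepsilon}\log d+\gamma^{-2}\log(1/\gamma)$ | exact recovery |
| Theorem 2, necessary | $\gamma^{-7/5}\log d+\gamma^{-2}\log(1/\gamma)$ | no false negatives, with at most twice the true number of variables |

Here $\varepsilon>0$ is arbitrary, and $\varepsilon=0$ for one hidden layer. Thus the factor $\gamma^{-2}$ is unavoidable, but it need not multiply $\log d$. Our estimator differs from that of Feng and Simon and is not computationally efficient. Its purpose is to determine how much data screening requires.

Section 2 reviews earlier work. Section 3 describes the estimator and states the bounds, and Section 4 discusses what remains open. All proofs are in the Appendix.

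## 2 Related Work

The bound (1) is derived from a bound on prediction error, using the complexity estimates of Barron and Klusowski (2019), who built on Golowich et al. (2018). Such estimates have since been refined and extended (Sellke, 2023; Nakhleh and Nowak, 2026). No prediction bound for the whole class can remove the product $\gamma^{-2}\log d$, because the class contains an $\ell_1$ ball of linear functions, whose minimax prediction error in high dimensions is of order $\sqrt{\log d/n}$ (Raskutti et al., 2011).

Sharp results for variable selection are known in other models. Comminges and Dalalyan (2012) use the same notion of relevance with $m=1$ for Sobolev classes, mainly under white noise. There the required sample size is exponential in the number of relevant variables. Gao and Aragam (2025) treat linear models with dependent covariates. For deep networks, Du et al. (2025) obtain consistent selection from Stein's formula, assuming a well-behaved score function and a nonsingular expected Hessian. We need neither assumption.

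Our proofs adapt several known ideas.

- Lemma 1 uses the bucketing argument of Peres (2004), with a small-measure refinement in the manner of Kane (2014).
- Lemma 2 is an analogue on the discrete cube of the truncation theorem of Bourdaud and Meyer (1991) and Oswald (1992). We prove it by a Campanato-type iteration.
- Lemma 5 combines containers (Kleitman and Winston, 1982), decorrelation by conditioning (Montanari, 2008; Raghavendra and Tan, 2012), and the idea of hiding a spread set in a random set (Alweiss et al., 2021).
- Lemma 6 combines the Le Cam–Birgé tests between convex sets (see Goldenshluger et al., 2015) with multiplicative weights. Related constructions appear in hypothesis selection (Bousquet et al., 2019; Kale et al., 2026; Aamand et al., 2026).

## 3 Method

### 3.1 Notation

We observe $n$ independent copies of $(X,Y)$, where $X\in[-1,1]^d$, $d\ge2$, and $Y=\mu(X)+\epsilon$. The noise $\epsilon\sim N(0,\sigma^2)$ is independent of $X$. The law $P_X$ of $X$ is arbitrary and unknown.

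Let $\phi(z)=\max(z,0)$. For a ReLU network $f$, let $v_j(f)$ be the sum, over all paths from input $j$ to the output, of the absolute product of the weights. The total variation $V(f)$ is the sum of these quantities over all inputs, including the constant input that supplies the biases.

Let $\mathcal N$ be the class of networks with at most $L$ hidden layers, $\|f\|_\infty\le B_0$ and $V(f)\le B_1$. Widths and skip-connections are unrestricted, so the hierarchical networks of Feng and Simon are included. Appendix A gives the formal definition. For $S\subseteq\{1,\dots,d\}$, let $\mathcal N_S$ consist of the members that use only inputs in $S$. We assume that $\mu\in\mathcal N$, and write $s^*$ for the set of coordinates on which $\mu$ depends.

We write $\|\cdot\|_R$ for the $L^2(R)$ norm and $x_{-J}$ for $x$ with the coordinates in $J$ removed. The Hellinger distance between laws on a finite set is $d_H(R,Q)=\|\sqrt R-\sqrt Q\|_2$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

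**Definition 1.** The predictive value of a set $J$ of coordinates, for a function $f$ and a covariate law $R$, is
$$\Gamma_J(f;R)=\inf_{\psi}\ \mathbb E_R\{f(X)-\psi(X_{-J})\}^2,$$
where $\psi$ ranges over all measurable functions. Put
$$\gamma(m;P)=\min\{\Gamma_J(\mu;P_X):J\subseteq s^*,\ |J|=m\},$$
with $\min\emptyset=\infty$. Let $\mathcal P(m,\gamma)$ be the set of models $P=(P_X,\mu)$ with $\gamma(m;P)\ge\gamma$.

This is Definition 1 of Feng and Simon, with their ambient function class taken to be all measurable functions.

### 3.2 Pruned ensembles of sparse-input networks

We fit one network for each small set of covariates and then prune this ensemble in rounds. A member can be removed for predicting poorly. It can also be removed because the observed covariates contradict the hypothesis that its inputs have high predictive value.

Fix $m$, $\gamma$ and $\delta\in(0,1)$. With $\beta$ and $A$ as in Theorem 1 below, put
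$$\kappa=\frac{B_1^2}{\gamma},\qquad k=\lfloor m\sqrt\kappa\rfloor,\qquad u=\Big\lceil m\Big(\frac{A\kappa}{m}\Big)^{\beta}\Big\rceil,$$
$$\Lambda=L+\log\min(\kappa,d),\qquad \tau=\sigma+B_0+\frac mu B_1.$$
Round $i$ uses
$$u_i=2^iu,\qquad r_i=2^i\sqrt\gamma,\qquad n_i=\Big\lceil \frac{C_*\tau^2}{r_i^2}\{u_i\log d+\kappa\Lambda+\log(1/\delta)\}\Big\rceil,$$
where $C_*$ is a large absolute constant. Let $i_{\max}$ be the least $i\ge0$ with $u_i\ge k$. Fix a grid $\mathcal G\subset[-1,1]$ of $\lceil10\sqrt\kappa\rceil$ points such that rounding to $\mathcal G$ moves each coordinate by at most $1/(10\sqrt\kappa)$.

**Algorithm 1.** Each step that uses data takes a fresh batch.

1. *Fit.* Using $n_0$ observations, choose for every $S$ with $|S|\le k$ a network $f_S\in\mathcal N_S$ whose mean squared error is within $\gamma/400$ of the infimum over $\mathcal N_S$.

2. For $i=i_{\max},\dots,0$:

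   (a) *Prune by prediction.* Using $n_i$ observations, find a member $f_\circ$ with the smallest mean squared error. Remove every member whose error exceeds that minimum by more than $r_i^2/8$.

   (b) *Prune by predictive value.* For each remaining $S$, let $\mathcal C_S$ be the set of laws $R$ on $\mathcal G^d$ such that
   $$\|f_S-f_\circ\|_R\le r_i\quad\text{and}\quad \Gamma_J(f_S;R)\ge0.64\gamma\ \text{ for all }J\subseteq S\text{ with }|J|=m.$$
   Remove $S$ if $\mathcal C_S$ is empty. Apply the rule of Lemma 6 to the remaining sets $\mathcal C_S$ and to $n_i$ rounded covariate vectors, obtaining a law $Q$. Remove $S$ if $d_H(Q,\mathcal C_S)>r_i/(10\tau)$.

3. Return a remaining set $\hat S$ of smallest cardinality. If the ensemble ever becomes empty, return $\hat S=\emptyset$.

Each $\mathcal C_S$ is closed and convex, because $\Gamma_J(f;R)$ is an infimum of linear functions of $R$.

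#### 3.2.1 Variable screening

**Theorem 1.** *Let $L\ge1$ and $\beta\in(2/5,1/2]$, or let $L=1$ and $\beta=2/5$. There is a constant $A=A(L,\beta)\ge1$, which is absolute if $L=1$ or $\beta=1/2$, with the following property. Suppose that $\gamma\le B_0^2$, $\kappa\ge2$, $1\le m\le\kappa$ and*
$$n\ \ge\ \frac{C\tau^2}{\gamma}\big\{u\log d+\kappa\Lambda+\log(1/\delta)\big\}.\tag{2}$$
*Then Algorithm 1 uses at most $n$ observations. For every $P\in\mathcal P(m,\gamma)$, with probability at least $1-\delta$,*
$$|\hat S\setminus s^*|\ \le\ |s^*\setminus\hat S|\ <\ m\qquad\text{and}\qquad\|f_{\hat S}-\mu\|_{P_X}^2\le\gamma/2.$$

For $m=1$ the support is recovered exactly. The condition $\gamma\le B_0^2$ is automatic when $|s^*|\ge m$.

To compare (2) with (1), hold $\sigma,B_0,B_1$ fixed and note that $\tau\le\sigma+B_0+B_1$. The coefficient of $\log d$ falls from order $\gamma^{-2}$ to order $m^{1-\beta}\gamma^{-1-\beta}$. The choice $\beta=1/2$ gives $\sqrt m\,\gamma^{-3/2}$ with a constant that does not depend on depth. The cost of confidence also falls, from $\gamma^{-2}\log(1/\delta)$ in the theorem of Feng and Simon to $\gamma^{-1}\log(1/\delta)$.

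The next result shows that both main terms of (2) are needed. Since selecting every variable produces no false negatives, a lower bound must limit the size of the selected set.

**Theorem 2.** *Let $\kappa_0=\min(\sigma,B_0,B_1)^2/\gamma$. There is an absolute constant $c_*>0$ with the following property. Suppose that $L\ge1$, $1\le m\le c_*\kappa_0$, $d\ge\kappa_0^3$ and*
$$n\le\frac{c_*\sigma^2}{\gamma}\big\{m^{3/5}\kappa_0^{2/5}\log d+\kappa_0\log\kappa_0\big\}.$$
*Then for every selector $\hat S$, randomized or not, there is $P\in\mathcal P(m,\gamma)$ with $|s^*|\ge m$ such that*
$$P\big(|s^*\setminus\hat S|<m\ \text{ and }\ |\hat S|\le2|s^*|\big)\le\tfrac12.$$
*One may take $P_X$ uniform on $\{-1,1\}^d$ and $\mu$ with one hidden layer.*

Let $n^*$ be the smallest sample size at which some selector makes fewer than $m$ errors of each type, with probability at least $2/3$, throughout $\mathcal P(m,\gamma)$. Fix $\sigma,B_0,B_1,L$ and $\varepsilon>0$. In the range of $m$ and $d$ covered by Theorem 2, the two theorems give
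$$\frac{m^{3/5}\log d}{\gamma^{7/5}}+\frac{\log\kappa_0}{\gamma^2}\ \lesssim\ n^*\ \lesssim\ (m\gamma)^{-\varepsilon}\,\frac{m^{3/5}\log d}{\gamma^{7/5}}+\frac{\log\kappa_0}{\gamma^2}.$$
When $L=1$ we may take $\varepsilon=0$.

### 3.3 Why the ensemble shrinks

We outline the argument informally. Consider $t^{-1}(1-|x_1+\dots+x_t|)_+$ on an even number $t$ of independent signs. This network has bounded variation. Its variance and the predictive value of each input are both of order $t^{-5/2}$. So $t\asymp\gamma^{-2/5}$ variables can all be relevant while sharing a signal of size $\gamma$, and finding them takes about $t\log d/\gamma$ observations. Lemmas 1–4 show that, for independent inputs, no network of fixed depth can hide substantially more variables.

Those lemmas do not apply to dependent inputs. However, if very many supports are plausible under the *same* covariate law, one of them must contain many variables that are nearly independent after suitable conditioning. Lemma 5 uses this to bound the number of plausible supports. Step 2(b) supplies the common law $Q$. It need not be close to $P_X$, which could not be estimated from so few observations. It only has to be close to the convex set $\mathcal C_{s^*}$.

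### 3.4 Hyperparameter tuning

The algorithm uses $\sigma$ and the parameters of $\mathcal N$, but neither $|s^*|$ nor $\gamma(m;P)$. Given $n$, one can run it with a value of $\gamma$ as small as (2) permits. For $m=1$, fixed $\sigma,B_0,B_1,L,\delta$, and large $n/\log d$, this gives
$$P(\hat S\ne s^*)\le\mathbf 1\{\gamma(1;P)<\gamma_n\}+\delta,\qquad \gamma_n\asymp\Big(\frac{\log d}{n}\Big)^{1/(1+\beta)}+\sqrt{\frac{\log\min(n,d)}{n}}.$$
The exponent $1/(1+\beta)$ equals $5/7$ for one hidden layer and can be made arbitrarily close to $5/7$ at any fixed depth. The corresponding threshold of Feng and Simon is $(\log d/n)^{1/2}$.

## 4 Discussion

Screening with norm-constrained networks has two separate costs: locating the relevant variables among $d$ candidates, and detecting their nonlinear effects. Both are already present for independent covariates. Once $\gamma$ is given, unknown dependence changes the worst-case sample size by at most a constant factor for one hidden layer, and leaves its exponents unchanged at any fixed depth.

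Several questions remain. We do not know whether $\varepsilon$ can be removed for $L\ge2$. If the depth grows without bound, our results only place the exponent of $1/\gamma$ in the $\log d$ term between $7/5$ and $3/2$. For $m>\kappa$ we offer no improvement on (1). Finally, we make no claim that empirical risk minimization, or any efficient algorithm, attains (2).

# Appendix

## A Network definition

A network of depth $0$ is an affine function $b+\sum_jw_jx_j$, with $v_0=|b|$ and $v_j=|w_j|$. A network of depth $L$ is a finite sum
$$f=g_0+\sum_{i\ge1}c_i\phi(g_i),\qquad v_j(f)=v_j(g_0)+\sum_{i\ge1}|c_i|v_j(g_i),\tag{3}$$
where $g_0$ is affine and the other $g_i$ have depth $L-1$. These classes increase with $L$. A network always carries a fixed representation, and $V(f)=\sum_{j=0}^dv_j(f)$. Each $\mathcal N_S$ is convex.

Induction on depth gives two facts.

**(N1)** On $[-1,1]^d$, we have $|f|\le V(f)$ and $|f(x)-f(x')|\le\sum_{j\ge1}v_j(f)|x_j-x_j'|$.

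**(N2)** Substituting $x_j=a_j+b_j\xi_j$, with $|a_j|+|b_j|\le1$, gives a network in $\xi$ of the same depth. Its input variations are at most $|b_j|v_j(f)$, and its total variation is at most $V(f)$. In particular, $\mu$ has a representation in $\mathcal N_{s^*}$.

Barron and Klusowski (2019, Corollary 2) consider layered networks of depth $L$ and variation at most $V$, with $K$ inputs in $[-1,1]$, one of them constant. On any $n$ points, they bound the Rademacher and Gaussian averages $\mathbb E\sup_fn^{-1}\sum_i\zeta_if(x_i)$ by $V\sqrt{2(L\log2+\log 2K)/n}$. Skip-connections can be removed at the cost of doubling $V$: write each skipped input as $\phi(x)-\phi(-x)$ and use $\phi\circ\phi=\phi$. This gives the following.

**(N3)** Both averages of $\mathcal N_S$ are at most $CB_1\sqrt{(L+\log(|S|+1))/n}$.

**(N4)** For any law $Q$, an $\eta$-separated subset of $\mathcal N_S$ in $L^2(Q)$ has log-cardinality at most $CB_1^2(L+\log(|S|+1))/\eta^2$.

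To obtain (N4), take any finite separated subset and a sample from $Q$ so large that the subset is $\eta/2$-separated empirically. Then combine Sudakov's inequality with (N3).

## B Proofs

We use the inequalities of Bernstein, Efron–Stein, Pinsker, Sudakov and Talagrand, together with Gaussian concentration, in their standard forms (Boucheron et al., 2013). For Fourier analysis on the cube we follow O'Donnell (2014).

### B.1 Networks with independent inputs

Let $\xi$ be uniform on $\{-1,1\}^t$. For a function $g$ on this cube with Fourier coefficients $\hat g(T)$, put
$$\|g\|_{(\nu)}^2=\sum_T|T|^\nu\hat g(T)^2,\qquad D_p(g)^2=\sum_T\Pr\{\mathrm{Bin}(|T|,p)\ge2\}\,\hat g(T)^2.$$
The seminorm $D_p$ is bounded by the standard deviation, and $D_1(g)$ is the $L^2$ distance from $g$ to the affine functions.

Let $\partial_jg=\frac12(g|_{\xi_j=1}-g|_{\xi_j=-1})$. Obtain $\xi'$ from $\xi$ by flipping each coordinate independently with probability $p/2$, and define
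$$\mathrm{NS}_p(g)^2=\tfrac12\mathbb E\{g(\xi)-g(\xi')\}^2,$$
$$G_p(g)^2=\sum_j\mathrm{NS}_p(\partial_jg)^2=\sum_{|T|\ge2}|T|\{1-(1-p)^{|T|-1}\}\hat g(T)^2.$$
If $Z\sim\mathrm{Bin}(l,p)$, then $\Pr(Z\ge2)\le\frac12\mathbb E[Z\mathbf 1\{Z\ge2\}]$ and $\Pr(Z=1)=lp(1-p)^{l-1}\le1$. Hence, for $0<p\le1$,
$$D_p^2\le\frac p2G_p^2,\qquad G_1^2\le G_p^2+\frac{D_1^2}{p},\qquad\|g\|_{(1)}^2\le G_p(g)^2+\frac{\operatorname{Var}g}{p}.\tag{4}$$

**Lemma 1.** *Let $h(\xi)=\phi(b+w\cdot\xi)$, $0<p\le1$ and $\lambda\ge1$. Then*
$$\mathrm{NS}_p(\partial_jh)^2\le2\sqrt p\,\big\{\lambda\operatorname{Var}(\partial_jh)+2e^{-\lambda^2/2}w_j^2\big\},\tag{5}$$
$$D_p(h)^2\le p^{3/2}\big\{32\lambda^3D_1(h)^2+4e^{-\lambda^2/2}\|w\|_2^2\big\}.\tag{6}$$

*Proof.* Let $\Theta$ be a nondecreasing function of a linear form, with $|\Theta|\le1$. Take $M=\lfloor2/p\rfloor\ge1/p$ buckets. Independently assign each coordinate to at most one bucket, with probability $p/2$ for each bucket. For $\zeta\in\{-1,1\}^M$, multiply the coordinates of $\xi$ in bucket $l$ by $\zeta_l$, and let $F(\zeta)$ be the resulting value of $\Theta$.

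For uniform $\zeta$, the points before and after flipping $\zeta_l$ have the law of $(\xi,\xi')$. Given $\xi$ and the buckets, $F$ is monotone in each $\zeta_l$, in some direction $e_l\in\{-1,1\}$. The conditional mean absolute change caused by the flip is therefore $2\mathbb E_\zeta[Fe_l\zeta_l]$. Average over $l$ and put $Z=M^{-1/2}\sum_le_l\zeta_l$. By Hoeffding's inequality,
$$\mathbb E|\Theta(\xi)-\Theta(\xi')|=\frac{2\,\mathbb E[FZ]}{\sqrt M}\le2\sqrt p\,\{\lambda\mathbb E|\Theta|+\mathbb E(|Z|-\lambda)_+\}\le2\sqrt p\,\{\lambda\mathbb E|\Theta|+2e^{-\lambda^2/2}\}.$$

Now $\partial_jh=w_j\theta$, where
$$\theta=\frac12\int_{-1}^1\mathbf 1\Big\{b+\sum_{l\ne j}w_l\xi_l+zw_j>0\Big\}\,dz\in[0,1].$$
Apply the preceding bound to $\Theta=y|y|$, with $y=\theta-\mathbb E\theta$. Since $(y-y')^2\le2\big|y|y|-y'|y'|\big|$, we obtain (5).

Summing (5) over $j$ gives
$$G_p(h)^2\le2\sqrt p\,\{\lambda G_1(h)^2+2e^{-\lambda^2/2}\|w\|_2^2\}.\tag{7}$$
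Insert (7) with $p=1/(16\lambda^2)$ into the second inequality of (4) and rearrange:
$$\lambda G_1(h)^2\le32\lambda^3D_1(h)^2+2e^{-\lambda^2/2}\|w\|_2^2.$$
Substituting this back into (7) and using the first inequality of (4) proves (6). ∎

**Lemma 2.** *If $1\le\nu'<\nu<3/2$, then every function $g$ on $\{-1,1\}^t$ satisfies $\|\phi(g)\|_{(\nu')}\le C_{\nu,\nu'}\|g\|_{(\nu)}$. The constant does not depend on $t$.*

*Proof.* Constant $g$ is trivial, so by homogeneity assume $\|g\|_{(\nu)}=1$. Put $F=\phi(g)$. Then $\operatorname{Var}F\le\operatorname{Var}g\le1$. Also $D_q(g)^2\le q^\nu$, since $\Pr\{\mathrm{Bin}(l,q)\ge2\}\le\min(1,lq)^2$.

Let $\rho$ be a random restriction that leaves each coordinate free with probability $q$ and fixes the others uniformly. The standard identity
$$\mathbb E_\rho\sum_{|T|=l}\widehat{g_\rho}(T)^2=\sum_T\Pr\{\mathrm{Bin}(|T|,q)=l\}\,\hat g(T)^2$$
gives $\mathbb E_\rho D_p(g_\rho)^2=D_{pq}(g)^2$, and likewise for $F$.

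Let $\ell_\rho$ be the affine part of $g_\rho$, with slope $w_\rho$. Then $\mathbb E\|w_\rho\|_2^2\le1$ and $\|F_\rho-\phi(\ell_\rho)\|_{L^2}\le D_1(g_\rho)$. Thus
$$D_p(F_\rho)\le D_p(\phi(\ell_\rho))+D_1(g_\rho),\qquad D_1(\phi(\ell_\rho))\le D_1(F_\rho)+D_1(g_\rho).$$
Apply (6) to $\phi(\ell_\rho)$ and average over $\rho$:
$$D_{pq}(F)^2\le2q^\nu+128\lambda^3p^{3/2}\big\{D_q(F)^2+q^\nu+e^{-\lambda^2/2}\big\}.\tag{8}$$

Fix an integer $N$ with $\nu(1-1/N)>\nu'$. Given $z\in(0,1)$, take $p=z^{1/N}$ and $\lambda^2=4\log(1/z)$. For all $z$ below a threshold depending only on $\nu$ and $N$, we have $\lambda\ge1$ and $128\lambda^3p^{3/2}\le p^\nu$.

Put $a_i=D_{p^i}(F)^2$. For $i<N$ we have $e^{-\lambda^2/2}=z^2\le p^{i\nu}$, so (8) gives $a_{i+1}\le p^\nu a_i+4p^{i\nu}$. Since $a_0\le1$,
$$D_z(F)^2=a_N\le5Nz^{\nu(1-1/N)}.$$
For the remaining $z$, use $D_z(F)\le1$. It follows that $\int_0^1D_z(F)^2z^{-1-\nu'}dz\le C_{\nu,\nu'}$.

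For $l\ge2$, the probability $\Pr\{\mathrm{Bin}(l,z)\ge2\}$ is at least $c$ on $[1/l,2/l]$. So the integral is at least $c\sum_{|T|\ge2}|T|^{\nu'}\hat F(T)^2$. The terms with $|T|=1$ sum to at most $\operatorname{Var}F\le1$. ∎

**Lemma 3.** *Let $1\le\nu<3/2$. If $f$ is a network of depth $L$ on $\{-1,1\}^t$ with $v_j(f)\le\eta$ for all $j\ge1$, then $\|f\|_{(\nu)}^2\le C_{L,\nu}\,t\eta^2$.*

*Proof.* We induct on $L$, for all $\nu$ simultaneously. The affine case is immediate.

Write (3) as $f=\sum_{i\ge0}c_ih_i$, where $c_0=1$, $h_0=g_0$, and $h_i=\phi(g_i)$ for $i\ge1$. Fix one term $h=h_i$. Abbreviate $v_j=v_j(g_i)$ and $v(T)=\sum_{j\in T}v_j$, and discard the coordinates with $v_j=0$, on which $h$ does not depend.

For a set $J$ of coordinates, fix those outside $J$ at random. Apply the induction hypothesis with an exponent in $(\nu,3/2)$, then apply Lemma 2, and average. This gives
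$$\sum_T|T\cap J|^\nu\hat h(T)^2\le K|J|\max_{j\in J}v_j^2,\tag{9}$$
with $K=K(L,\nu)\ge1$. The affine term satisfies (9) directly.

For $a\in\mathbb Z$, let $J_a=\{j:2^{a-1}<v_j\le2^a\}$ and $J_{\le a}=\bigcup_{b\le a}J_b$. Given $T\ne\emptyset$, choose $a$ with $2v(T)/|T|\le2^a<4v(T)/|T|$. At least half of $T$ lies in $J_{\le a}$, so
$$\frac{|T|^{1+\nu}}{v(T)}\le12\cdot2^{-a}|T\cap J_{\le a}|^\nu.$$
We also have $|T\cap J_{\le a}|^{\nu/2}\le\sum_{b\le a}|T\cap J_b|^{\nu/2}$ and $|J_b|4^b\le2^{b+1}v(J_b)$. Minkowski's inequality, (9) and Young's convolution inequality now give
$$\sum_{T\ne\emptyset}\frac{|T|^{1+\nu}}{v(T)}\hat h(T)^2\le24K\sum_a\Big(\sum_{b\le a}2^{(b-a)/2}v(J_b)^{1/2}\Big)^2\le CK\sum_{j\ge1}v_j.\tag{10}$$

This bound can be added over the terms of $f$. Indeed, by Cauchy–Schwarz and (3), with $0/0=0$,
$$\frac{\hat f(T)^2}{\sum_{j\in T}v_j(f)}\le\sum_i|c_i|\frac{\hat h_i(T)^2}{\sum_{j\in T}v_j(g_i)}.$$
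Hence (10) holds for $f$ with its own variations. Finally, use $\sum_{j\in T}v_j(f)\le\eta|T|$ and $\sum_{j\ge1}v_j(f)\le t\eta$. ∎

**Lemma 4.** *Let $(L,\beta)$ be as in Theorem 1, and put $\alpha=1/\beta-2\in[0,1/2]$. There is $A_0=A_0(L,\beta)\ge1$, absolute if $L=1$ or $\beta=1/2$, such that the following holds. Let $R$ be a product law on $[-1,1]^t$ with $t\ge m$, and let $f$ be a network of depth $L$ with $v_j(f)\le\eta$ for all $j\ge1$. Then, for every $p>0$,*
$$\binom tm^{-1}\sum_{|J|=m}\Gamma_J(f;R)\le2A_0m\eta^2p^\alpha+\frac{2m}{tp}\operatorname{Var}_Rf.$$

*Proof.* We first show that, on the uniform cube,
$$\|f\|_{(1)}^2\le A_0t\eta^2p^\alpha+\operatorname{Var}(f)/p.\tag{11}$$
Since $|\partial_jf|\le\eta$, this is immediate if $\alpha=0$ or $p\ge1$. Otherwise, by (4), it suffices to bound $G_p(f)^2$.

If $L=1$, then (5) with $\lambda=1$ gives $\mathrm{NS}_p(\partial_jh)^2\le3\sqrt p\,w_j^2$ for each unit. The triangle inequality yields $G_p(f)^2\le3\sqrt p\,t\eta^2\le3p^\alpha t\eta^2$. If $L\ge2$, then $\alpha<1/2$. Since $1-(1-p)^{|T|-1}\le(p|T|)^\alpha$, we have $G_p(f)^2\le p^\alpha\|f\|_{(1+\alpha)}^2$, and Lemma 3 applies.

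For general $R$, draw $X^{+}$ and $X^{-}$ independently from $R$ and set $F(\xi)=f(X_1^{\xi_1},\dots,X_t^{\xi_t})$. By (N2), inequality (11) applies to $F$. Moreover,
$$\mathbb E\|F\|_{(1)}^2=\tfrac12\sum_j\Gamma_{\{j\}}(f;R),\qquad\mathbb E\operatorname{Var}_\xi F\le\operatorname{Var}_Rf.$$
The Efron–Stein inequality, conditionally on $X_{-J}$, gives $\Gamma_J\le\sum_{j\in J}\Gamma_{\{j\}}$. Averaging over $J$ completes the proof. ∎

### B.2 Counting plausible supports

From now on set $A=300A_0$. Under the assumptions of Theorem 1,
$$u\ge m,\qquad u^{2+\alpha}\ge300A_0\kappa m^{1+\alpha},\qquad k\le\kappa^{3/2}.\tag{12}$$

**Lemma 5.** *Let $t\ge u$ be an integer and $r=t\sqrt\gamma/u$. Let $\mathcal S$ be a family of sets of size at most $k$, with networks $f_S\in\mathcal N_S$, and let $f_\circ\in\mathcal N_{S_\circ}$ with $|S_\circ|\le k$. Call $j\in S$ light if $v_j(f_S)\le B_1/t$. Suppose that a single law $Q$ on $\mathcal G^d$ satisfies, for every $S\in\mathcal S$,*

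*(i) $\|f_S-f_\circ\|_Q\le2r$;*

*(ii) $\Gamma_J(f_S;Q)\ge\gamma/4$ for every set $J$ of $m$ light elements of $S$.*

*Then $\log|\mathcal S|\le C(t\log d+\kappa\Lambda)$.*

*Proof.* We may assume $t\le k$, since $|\mathcal S|\le(d+1)^k$. Each $S$ has fewer than $t$ elements that are not light. At the cost of a factor $(d+1)^t$, assume that these elements form the same set $H$ for all $S$.

Let $\omega=\lceil\kappa^{C_0}\rceil$, where the absolute constant $C_0$ is large enough that
$$2k^{7/2}\omega^{-1/2}\log|\mathcal G|\le(100\kappa)^{-2}.\tag{13}$$
Consider sequences of distinct coordinates outside $H\cup S_\circ$. Call a sequence of length $t$ *rich* if it lies in some member of $\mathcal S$. Recursively, call a shorter sequence rich if at least $\omega$ of its one-element extensions are rich. Steps 1 and 2 show that the empty sequence is not rich, and Step 3 deduces the bound.

*Step 1: finding nearly independent coordinates.* Suppose that the empty sequence is rich. Generate $(j_1,\dots,j_t)$ by repeatedly choosing a uniform rich extension, and let $S\in\mathcal S$ be a set containing it, chosen by a fixed rule. Write $U_l=\{j_1,\dots,j_l\}$ and $U=U_t$. Independently, let $Z$ contain each coordinate with probability $a=1/(4k)$. Put $W=Z\cup U$.

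If $j$ is uniform on a fixed set $E$ with $|E|\ge\omega$, then the law of $Z\cup\{j\}$ has density $|Z\cap E|/(a|E|)$ with respect to the law of $Z$. This density has variance at most $1/(a\omega)$. The two laws are therefore within total variation distance $\sqrt{k/\omega}$.

Let $\mathbb H$ denote Shannon entropy for $X\sim Q$, with all index sets held fixed. Define
$$\Delta_l=\mathbb H(X_{U_l}\mid X_{-W})-\mathbb H(X_{U_l}\mid X_{-(Z\cup U_l)})\ge0.$$
These entropies lie in $[0,t\log|\mathcal G|]$. Pass from $Z\cup U_t$ to $Z\cup U_l$ by undoing the insertions of $j_t,j_{t-1},\dots,j_{l+1}$ in that order. At each step, condition on the earlier elements and use the total variation bound. This gives $\mathbb E\Delta_l\le t^2\sqrt{k/\omega}\,\log|\mathcal G|$.

The event $Z\cap(S\cup S_\circ)=\emptyset$ has probability at least $1/2$. By (13), it contains an outcome with $\sum_{l<t}\Delta_l\le(100\kappa)^{-2}$. Fix this outcome. Then $f_S$ is a function of $(x_U,x_{-W})$, and $f_\circ$ is a function of $x_{-W}$ alone.

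Define a law $Q'$ for $(X_U,X_{-W})$ as follows. Keep the law of $X_{-W}$ and the conditional law of each $X_{j_l}$ given $X_{-W}$, but make these $t$ coordinates conditionally independent. Since $j_{l+1}\notin Z\cup U_l$, the chain rule gives, on these coordinates,
$$\mathrm{KL}(Q\,\|\,Q')=\sum_{l<t}I(X_{j_{l+1}};X_{U_l}\mid X_{-W})\le\sum_{l<t}\Delta_l.$$
By Pinsker's inequality, the total variation distance is at most $1/(100\kappa)$.

*Step 2: a contradiction.* Passing from $Q$ to $Q'$ changes the mean of a function with values in $[0,4B_1^2]$ by at most $\gamma/25$. The networks and their optimal predictors are bounded by $B_1$. Hence (i) and (ii) give
$$\mathbb E\operatorname{Var}_{Q'}(f_S\mid X_{-W})\le\|f_S-f_\circ\|_{Q'}^2\le5r^2,\qquad\Gamma_J(f_S;Q')\ge\gamma/5$$
for every $J\subseteq U$ with $|J|=m$.

Apply Lemma 4 conditionally on $X_{-W}$, with $\eta=B_1/t$ and $p=200mt/u^2$, and average. Using $t\ge u$ and (12),
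$$\frac\gamma5\le\frac{2A_0mB_1^2p^\alpha}{t^2}+\frac{10mr^2}{tp}\le\frac{30A_0\kappa m^{1+\alpha}}{u^{2+\alpha}}\,\gamma+\frac\gamma{20}\le\frac{3\gamma}{20}.$$
This is impossible, so the empty sequence is not rich.

*Step 3: counting.* Given $S\in\mathcal S$, start from the empty sequence. Append elements of $S\setminus(H\cup S_\circ)$ for as long as this can be done without making the sequence rich. The process stops before length $t$. At that point every unused element of $S\setminus(H\cup S_\circ)$ gives a rich extension, and there are fewer than $\omega$ rich extensions.

Thus $S$ lies in the union of $H$, $S_\circ$, the final sequence, and the elements that extend it to a rich sequence. This union, which we call a container, is determined by the final sequence. So there are at most $(d+1)^t$ containers, each of size at most $\min(d,3k+\omega)$.

Within one container, take a maximal subfamily whose pairwise symmetric differences have size at least $2m$. For two of its members we may assume $|S\setminus S'|\ge m$. The elements of $S\setminus S'$ are light, because $H\subseteq S'$. So (ii) gives $\|f_S-f_{S'}\|_Q^2\ge\gamma/4$. By (N4), the subfamily has at most $e^{C\kappa\Lambda}$ members.

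By maximality, every member of $\mathcal S$ in the container differs from one of these in fewer than $2m$ coordinates. Altogether, the original family has at most $(d+1)^{2t+2m}e^{C\kappa\Lambda}$ members. Since $m\le t$, the lemma follows. ∎

### B.3 Constructing the common law

**Lemma 6.** *Let $\mathcal C_1,\dots,\mathcal C_N$ be nonempty closed convex sets of laws on a finite set. There is a randomized rule that maps $n$ independent draws from an unknown law $R^*$ to a law $Q$, with the following property. If $R^*\in\mathcal C_a$, then with probability at least $1-\delta$,*
$$d_H(Q,\mathcal C_a)\le2\sqrt{\log(eN/\delta)/n}.$$

*Proof.* Replace each observation, with probability $1/n$, by a uniform draw. Mix $R^*$ and all laws in the sets $\mathcal C_a$ with the uniform law in the same way. This makes every law strictly positive and moves it by at most $\sqrt{2/n}$ in Hellinger distance. We work with the modified laws until the last step.

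Start with weights $\pi_a=1/N$. Before seeing observation $X_l$, choose $R_{l,a}\in\mathcal C_a$ for all $a$ so as to maximize $z_l=\|\sum_a\pi_a\sqrt{R_{l,a}}\|_2$. Define $Q_l$ by
$$\sqrt{Q_l}=z_l^{-1}\sum_a\pi_a\sqrt{R_{l,a}}.$$
After seeing $X_l$, multiply each $\pi_a$ by $\sqrt{R_{l,a}(X_l)/Q_l(X_l)}$. Finally, return $Q=n^{-1}\sum_lQ_l$.

The total weight after an update is $z_l$. By the triangle inequality, this is at most the total weight before the update. So no weight ever exceeds $1$, and
$$\prod_l\sqrt{Q_l(X_l)/R_{l,a}(X_l)}\ge1/N.\tag{14}$$

By maximality of $z_l$, the law $R_{l,a}$ maximizes the affinity $\langle\sqrt R,\sqrt{Q_l}\rangle$ over $R\in\mathcal C_a$. Call the maximum $\rho_l$. Differentiating along the segment from $R_{l,a}$ to $R^*$ gives $\mathbb E_{R^*}\sqrt{Q_l/R_{l,a}}\le\rho_l$. Therefore the product of the factors $\rho_l^{-1}\sqrt{Q_l(X_l)/R_{l,a}(X_l)}$ has mean at most $1$.

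By Markov's inequality and (14), with probability at least $1-\delta$,
$$\sum_l(1-\rho_l)\le\sum_l\log(1/\rho_l)\le\log(N/\delta).$$
The affinity is jointly concave, so $d_H^2(Q,n^{-1}\sum_lR_{l,a})\le2\log(N/\delta)/n$. The average $n^{-1}\sum_lR_{l,a}$ belongs to $\mathcal C_a$. Undoing the mixing adds at most $\sqrt{2/n}$ to the distance, which gives the stated bound. ∎

### B.4 Proof for Theorem 1

*Sample size.* The batch sizes are sums of geometrically decreasing terms, up to rounding. Since $i_{\max}\le C\log\kappa$ and $\tau^2\ge\gamma$, the total $n_0+2\sum_in_i$ is at most the right side of (2).

*The true support is a candidate.* If $|s^*|<m$, then $|s^*|\le k$. Otherwise, set to zero the $m$ inputs in $s^*$ with the smallest variations. By (N1), this changes $\mu$ by at most $mB_1/|s^*|$. Hence $\sqrt\gamma\le mB_1/|s^*|$, and again $|s^*|\le k$.

*Its fitted network is accurate.* Let $P_n$ be the empirical law of the fitting batch. Put
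$$\rho=\sqrt\gamma/10,\qquad x=\log(4/\delta),\qquad\mathcal D=\{f-\mu:f\in\mathcal N_{s^*},\ \|f-\mu\|_{P_X}\le\rho\}.$$
By symmetrization, contraction, (N3) and Talagrand's inequality, with probability at least $1-\delta/4$,
$$\sup_{D\in\mathcal D}|(P_n-P)D^2|\le C\Big\{B_0B_1\sqrt{\frac\Lambda{n_0}}+B_0\rho\sqrt{\frac x{n_0}}+\frac{B_0^2x}{n_0}\Big\}\le\frac{\rho^2}4.$$
On this event $P_nD^2\le2\rho^2$ throughout $\mathcal D$. Conditionally on the covariates, (N3) and Gaussian concentration then give, with probability at least $1-\delta/4$,
$$\sup_{D\in\mathcal D}2P_n(\epsilon D)\le C\sigma\Big\{B_1\sqrt{\frac\Lambda{n_0}}+\rho\sqrt{\frac x{n_0}}\Big\}\le\frac{\rho^2}4.$$
In both displays the last inequality holds when $C_*$ is large.

So every $f\in\mathcal N_{s^*}$ at distance exactly $\rho$ from $\mu$ has empirical risk at least $\rho^2/2$ above that of $\mu$. By convexity of the class and of the empirical risk, the same holds at larger distances. The fitting tolerance is $\gamma/400=\rho^2/4$, and therefore
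$$\|f_{s^*}-\mu\|_{P_X}\le\sqrt\gamma/10.\tag{15}$$

*The ensemble is always small.* Let $S$ survive step (b) of round $i$, and take $R\in\mathcal C_S$ with $d_H(R,Q)\le r_i/(10\tau)$. For every function $g$,
$$\big|\|g\|_Q-\|g\|_R\big|\le\|g\|_\infty\,d_H(R,Q).$$
Taking $g=f_S-f_\circ$ gives $\|f_S-f_\circ\|_Q\le1.2\,r_i$.

Next, let $J\subseteq S$ consist of $m$ coordinates with $v_j(f_S)\le B_1/u_i$. Choose the optimal predictor $\psi$ under $Q$ so that $\psi(x_{-J})$ always lies between the extreme values of $f_S(\cdot,x_{-J})$. By (N1), $\|f_S-\psi\|_\infty\le2mB_1/u_i$. Hence
$$\sqrt{\Gamma_J(f_S;Q)}\ge0.8\sqrt\gamma-\frac{2mB_1}{u_i}\cdot\frac{r_i}{10\tau}\ge0.6\sqrt\gamma.$$
So Lemma 5 applies to the survivors, with $t=u_i$. The initial ensemble has at most $(d+1)^k$ members, and $k\le u_{i_{\max}}$. Thus, whatever the data, the number $N_i$ of members entering round $i$ satisfies
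$$\log N_i\le C(u_i\log d+\kappa\Lambda),\tag{16}$$
where $C$ does not depend on $C_*$.

*The true support survives.* Assume (15), suppose that $s^*$ enters round $i$, and condition on the earlier batches. Put $\delta_i=2^{-i-3}\delta$ and $e(S)=\|f_S-\mu\|_{P_X}^2$.

Let $\hat e(S)$ be the empirical risk of $f_S$ minus that of $\mu$ in step (a). It is an average of terms $D^2-2\epsilon D$, where $D=f_S-\mu$. These terms have mean $e(S)$ and satisfy Bernstein's moment condition with variance parameter $C\tau^2e(S)$ and scale $C\tau^2$. By a union bound and (16), with probability at least $1-\delta_i$, all members satisfy
$$|\hat e(S)-e(S)|\le\frac{e(S)}2+\frac{C\tau^2\log(2N_i/\delta_i)}{n_i}\le\frac{e(S)}2+\frac{r_i^2}{20}.$$
Then $\hat e(s^*)\le0.065\,r_i^2$ and $\min_S\hat e(S)\ge-0.05\,r_i^2$. So $s^*$ survives step (a), and every survivor has
$$e(S)\le0.48\,r_i^2.\tag{17}$$

Let $\tilde P$ be the law of the rounded covariate vector $\tilde X$. By (N1), rounding changes each network by at most $\sqrt\gamma/10$. Hence (15) and (17) give
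$$\|f_{s^*}-f_\circ\|_{\tilde P}\le(0.1+0.7+0.2)\,r_i=r_i.$$
Now let $J\subseteq s^*$ have $m$ elements. Any $\psi(\tilde X_{-J})$ is a function of $X_{-J}$, so its $L^2$ distance from $\mu(X)$ is at least $\sqrt\gamma$. Its distance from $f_{s^*}(\tilde X)$ is then at least $0.8\sqrt\gamma$. Thus $\tilde P\in\mathcal C_{s^*}$. By Lemma 6, (16) and the choice of $n_i$, the set $s^*$ survives step (b) with probability at least $1-\delta_i$.

*Conclusion.* The failure probabilities sum to at most $\delta/2+2\sum_i\delta_i\le\delta$. Outside these events $s^*$ survives every round, so $|\hat S|\le|s^*|$. Equivalently, $|\hat S\setminus s^*|\le|s^*\setminus\hat S|$. By (17) with $i=0$, we have $e(\hat S)\le\gamma/2$. If $\hat S$ omitted $m$ elements of $s^*$, Definition 1 would force $e(\hat S)\ge\gamma$. ∎

### B.5 Proof for Theorem 2

Put $B=\min(\sigma,B_0,B_1)$ and let $X$ be uniform on $\{-1,1\}^d$. By (N1), every network of depth one and variation at most $B$ belongs to $\mathcal N$. Since $\kappa_0\ge1/c_*$, we may assume that $\kappa_0$ is large. Call the event in the theorem *success*. At least one of the following two cases holds.

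**Case 1: $n\le2c_*\sigma^2\gamma^{-1}m^{3/5}\kappa_0^{2/5}\log d$.**

Let $b=\sqrt m/2$ and
$$\Psi(z)=(b-|z|)_+=\phi(z+b)-2\phi(z)+\phi(z-b).$$
For an even integer $t\ge100m$ and a set $S$ of size $t$, put
$$\mu_S(x)=\frac B{6t}\,\Psi\Big(\sum_{j\in S}x_j\Big).$$
This network has support $S$ and variation at most $B$. Every value of the sum has probability at most $C/\sqrt t$, so $\mathbb E\mu_S^2\le CB^2m^{3/2}t^{-5/2}$.

Fix $J\subseteq S$ with $|J|=m$. Let $Z_1$ and $Z_2$ be the sums over $J$ and $S\setminus J$, and let $Z_1'$ be an independent copy of $Z_1$. Then
$$\Gamma_J(\mu_S;P_X)=\frac{B^2}{72t^2}\,\mathbb E\{\Psi(Z_1+Z_2)-\Psi(Z_1'+Z_2)\}^2.$$
The Paley–Zygmund inequality gives $\Pr(|Z_1-Z_1'|\ge3b/2)\ge(23/32)^2/3$. Chebyshev's inequality gives $\Pr(|Z_1|>4\sqrt m)\le1/16$. So, with probability at least $1/10$, both $|Z_1-Z_1'|\ge3b/2$ and $|Z_1|\le4\sqrt m$.

Given such values, Stirling's formula shows that $Z_1+Z_2$ takes each even value in $[-b/2,b/2]$ with probability at least $c/\sqrt t$. There are at least $cb$ such values, and for each of them the two values of $\Psi$ differ by at least $b/2$. Hence
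$$\Gamma_J(\mu_S;P_X)\ge c_1B^2m^{3/2}t^{-5/2}$$
for an absolute constant $c_1>0$.

Let $t$ be the largest even integer for which the right side is at least $\gamma$. For small $c_*$ we have $100m\le t\le\kappa_0$, $t\asymp m^{3/5}\kappa_0^{2/5}$ and $\mathbb E\mu_S^2\le C\gamma$. All the resulting models lie in $\mathcal P(m,\gamma)$.

Choose $S$ uniformly. Comparison with the model $\mu=0$ bounds the mutual information between $S$ and the data by $Cn\gamma/\sigma^2$. Success requires $|\hat S|\le2t$ and $|S\cap\hat S|\ge t/2$. For any fixed output, this has probability at most $2^t(2t/d)^{t/2}\le d^{-t/4}$. Fano's inequality therefore bounds the average success probability by
$$\frac{Cn\gamma/\sigma^2+\log2}{(t/4)\log d},$$
which is at most $1/2$ when $c_*$ is small.

**Case 2: $n\le2c_*\sigma^2\gamma^{-1}\kappa_0\log\kappa_0$.**

We use the classical second-moment method for sparse alternatives. Let $K=\lfloor\sqrt{\kappa_0}/2\rfloor$ and $N=\lfloor c_2\kappa_0\rfloor$, where $c_2$ is a small absolute constant chosen before $c_*$. For small $c_*$ we have $N\ge m$ and $\binom K7\ge N^3$. Fix $N$ disjoint collections, each consisting of $N^2$ seven-element subsets of $\{1,\dots,K\}$.

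For an $m$-element set $H\subseteq\{K+1,\dots,d\}$, let $j(1),\dots,j(N)$ run cyclically through $H$. Independently for each $i$, draw $T_i$ uniformly from the $i$th collection. Put
$$\mu=\sqrt\gamma\sum_{l\le K}x_l+g,\qquad g=\sqrt{\frac\gamma N}\sum_{i=1}^Nx_{j(i)}\prod_{l\in T_i}x_l.$$
A product of eight signs is a function of their sum. On the cube it therefore agrees with a depth-one network in those eight inputs with variation at most $C$. With these representations, $V(\mu)\le B/2+C\sqrt{N\gamma}\le B$, and the support is $\{1,\dots,K\}\cup H$.

By orthogonality, omitting any one of the first $K$ coordinates costs at least $\gamma$, and omitting all of $H$ costs $\mathbb Eg^2=\gamma$. So these models lie in $\mathcal P(m,\gamma)$.

Let $P_H$ be the law of the data averaged over the $T_i$, and let $P_0$ be the law of the data when $g=0$. For independent draws $g,g'$ with the same $H$,
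$$\mathbb E_{P_0}\Big(\frac{dP_H}{dP_0}\Big)^2=\mathbb E_{g,g'}\Big[\mathbb E_X\,e^{g(X)g'(X)/\sigma^2}\Big]^n.$$
We have $|gg'|\le\sigma^2$, and $e^y\le1+y+y^2$ for $|y|\le1$. Bonami's inequality for polynomials of degree eight states that $\mathbb Eg^4\le9^8(\mathbb Eg^2)^2$, so $\mathbb E_X(gg')^2\le9^8\gamma^2$. Also, $\mathbb E_X(gg')=(\gamma/N)\sum_i\mathbf 1\{T_i=T_i'\}$. The second moment is therefore at most
$$e^{9^8n\gamma^2/\sigma^4}\Big(1+N^{-2}e^{n\gamma/(N\sigma^2)}\Big)^N\le e\,\kappa_0^{1/4}.$$
The last step holds for small $c_*$, since then $n\gamma/(N\sigma^2)\le\log N$ and $9^8n\gamma^2/\sigma^4\le\frac14\log\kappa_0$.

Success implies the event $E_H=\{\hat S\cap H\ne\emptyset,\ |\hat S|\le2(K+m)\}$. For uniform $H$,
$$\mathbb E_HP_0(E_H)\le\frac{2(K+m)m}{d-K}\le\frac1{\kappa_0}.$$
By Cauchy–Schwarz, $\mathbb E_HP_H(E_H)\le(e\kappa_0^{-3/4})^{1/2}\le1/2$.

In either case the average success probability is at most $1/2$, so the same bound holds for some model in the family. ∎
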